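# Examples Are Provably Not Enough: What a Criticism Is Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

Example-based explanations summarize a dataset by prototypes. Kim, Khanna and Koyejo proposed adding *criticisms*, points where the witness function shows the prototypes to be wrong. We determine how much criticisms can help. For every bounded kernel, $m$ prototypes and $c\le m$ signed criticisms bound the witness function uniformly by $O(1/\sqrt{m(c+1)})$, and this trade-off is optimal. On histograms the lower bound holds even if all examples are synthetic and arbitrarily weighted, provided at most $c$ weights are negative. Accuracy $\varepsilon$ then takes $\Theta(\varepsilon^{-2})$ examples without criticism and $\Theta(\varepsilon^{-1})$ with it. We also find the optimal trade-off for radial kernels, both on $\mathbb R^d$ and on the dataset itself. Finally, a polynomial-time algorithm approximates any Gaussian kernel density estimate uniformly on $\mathbb R^d$ with $\tilde O(\varepsilon^{-6/5})$ examples, independently of $d$.

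## 1 Introduction and Related Work

A common way to explain a dataset is to show a few representative cases (Aamodt and Plaza, 1994; Bien and Tibshirani, 2011). Kim et al. (2016) argued that an explanation should also show where these prototypes fail. Their method, `MMD-critic`, chooses prototypes by greedily reducing the maximum mean discrepancy (MMD). It then looks for criticisms where the witness function is large, an idea adapted from statistical model criticism (Lloyd and Ghahramani, 2015).

Their evidence for the value of criticism is a pilot study. Their approximation guarantee concerns only the prototypes, and the MMD bound it gives does not tend to zero (Dwivedi and Mackey, 2024). This leaves the central claim without a theorem. Can a criticism do anything that a better prototype cannot?

We measure a summary by its *worst remaining criticism*, the supremum of the absolute witness function. This is also the uniform error in the kernel density estimate reconstructed from the summary. We obtain three results.

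1. With $m$ prototypes and $c\le m$ criticisms, the optimal worst-case error is $\Theta(1/\sqrt{m(c+1)})$. On histograms, no placement or weighting of positive examples can replace the negative ones (Theorems 1–3).
2. If examples and queries both come from a dataset of size $n\ge m^2$, as in `MMD-critic`, the optimal error is $\Theta(\min\{\sqrt{\log n},\sqrt{m/(c+1)}\}/m)$ (Theorem 4).
3. For the Gaussian kernel on all of $\mathbb R^d$, error $\tilde O(m^{-5/6})$ is attainable in polynomial time with $m$ criticisms (Theorem 5). Subsets of the data cannot beat $m^{-1/2}$ in high dimension (Phillips and Tai, 2020).

## 2 Preliminaries

Euclidean and Hilbert norms are written $|\cdot|$. The notation $\tilde O$ hides a constant times a fixed power of the logarithm of the size parameter ($m$, $N$ or $1/\varepsilon$). Hidden constants never depend on the dimension or the data.

A kernel $k$ is positive semidefinite with $k(x,x)\le1$. It is *radial* if $k(x,y)=\kappa(|x-y|^2)$, where $\kappa(t)=\int e^{-\gamma t}\,d\nu(\gamma)$ for a probability measure $\nu$ on $(0,\infty)$. Such a $\kappa$ is strictly decreasing, strictly convex, and smooth on $(0,\infty)$. Examples are the kernel $e^{-\gamma|x-y|}$ of Kim et al. and the *Gaussian kernel* $e^{-|x-y|^2/2}$.

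### 2.1 The Witness Function

Let $P$ be the uniform distribution on a dataset $\mathsf X=(x_1,\dots,x_n)$, with repetitions allowed. A *summary* is a finite signed measure $Q=\sum_jw_j\delta_{z_j}$. Its witness function is

$$f(q)=\frac1n\sum_{i=1}^n k(x_i,q)-\sum_jw_jk(z_j,q).$$

The norm $|f|$ in the reproducing kernel Hilbert space is the MMD, and $|f(q)|\le|f|$ for all $q$. The *error* of $Q$ on a query set $\mathsf Y$ is $\sup_{q\in\mathsf Y}|f(q)|$.

An *$(m,c)$-summary* consists of $m$ prototypes and at most $c$ criticisms. Prototypes are data points of weight $1/m$, possibly repeated. Criticisms are points of $\mathsf Y$ with real weights.

## 3 Prototype Selection and Signed Criticism

Algorithm 1 differs from `MMD-critic` mainly in its treatment of criticisms. Each one records the sign of the error, and the witness function is updated before the next is chosen.

> **Algorithm 1** Prototypes and signed criticisms
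>
> **Input:** $m$, $c$, $\mathsf Y$. Put $\alpha=1/\sqrt{m(c+1)}$.
>
> 1. For $j=1,\dots,m$, add a data point minimizing the MMD of the $j$ equally weighted prototypes.
> 2. While some $y\in\mathsf Y$ has $|f(y)|>\alpha$, add $y$ with weight $\alpha\operatorname{sign}f(y)$ and update $f$.

**Theorem 1 (Value of criticism).** *For every kernel, dataset and query set, Algorithm 1 returns an $(m,c)$-summary with error at most $1/\sqrt{m(c+1)}$ on $\mathsf Y$.*

For $c=m-1$, all weights are $\pm1/m$ and the error is at most $1/m$. The proof is an elementary energy argument. The work lies in showing that the bound is optimal and in approaching it efficiently. All proofs follow the references.

### 3.1 Criticism Is Necessary

Let $\mathcal S$ be the set of finitely supported, entrywise nonnegative unit vectors in $\ell_2$. These are the square roots of histograms over an unbounded vocabulary. On $\mathcal S$, the Gaussian kernel is the Hellinger kernel.

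**Theorem 2 (Synthetic examples are not enough).** *Let $M\ge1$ and $0\le c\le M$. For the Gaussian kernel on $\mathcal S$ there is a dataset of $O(M)$ points with the following property. Every real-weighted summary using at most $M$ points of $\mathcal S$, at most $c$ of them with negative weight, has error $\Omega(1/\sqrt{M(c+1)})$ on $\mathcal S$.*

With $c=0$, the best synthetic prototypes have the same rate as a random sample. To reach error $O(1/M)$, a constant fraction of the examples must be negative.

On $\mathbb R^d$ the same trade-off holds for prototypes drawn from the data.

**Theorem 3 (Radial kernels).** *Fix a radial kernel, and let $m\ge1$ and $0\le c\le m$. There is a dataset of $O(m)$ points in dimension $d=O(m)$ for which every real-weighted summary using $m$ data points and $c$ arbitrary points has error $\Omega(1/\sqrt{m(c+1)})$ on $\mathbb R^d$.*

When $\mathsf Y=\mathsf X$, the size of the dataset limits the benefit.

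**Theorem 4 (Criticism within the dataset).** *Fix a radial kernel. Let $m$ be sufficiently large, $0\le c\le m$ and $n\ge m^2$. Over datasets of size $n$ in arbitrary dimension, the worst-case error on $\mathsf X$ of the best $(m,c)$-summary is*

$$\Theta\Big(\frac1m\min\Big\{\sqrt{\log n},\ \sqrt{\frac m{c+1}}\Big\}\Big).$$

*The upper bound holds for every kernel. The lower bound holds for every real-weighted summary using at most $2m$ data points and at most $c$ negative weights.*

### 3.2 Efficient Criticism

For $\mathsf Y=\mathsf X$, Algorithm 1 takes $O(n(n+m+c))$ kernel evaluations. For $\mathsf Y=\mathbb R^d$, its second step is a nonconvex search in high dimension. The next result avoids that search. Running times count real arithmetic operations and kernel evaluations.

**Theorem 5 (Polynomial-time criticism).** *Consider the Gaussian kernel and any dataset in $\mathbb R^d$. For $m\ge2$ and $1\le c\le m$, a randomized algorithm running in time polynomial in $n,d,m$ returns, with probability at least $1-1/m$, an $(m,c)$-summary whose error on $\mathbb R^d$ is*

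$$\tilde O\big((mc)^{-1/2}+m^{-2/3}c^{-1/6}\big).$$

By Theorem 3, this is optimal up to logarithms for $c\le\sqrt m$. For $c=m$ it is $\tilde O(m^{-5/6})$. No bound on the diameter is assumed, so the result holds for every bandwidth.

The algorithm repeatedly discards half of the points and adds criticisms to compensate.

**Lemma 6 (Halving with criticism).** *Let $k$ be the Gaussian kernel, $N$ be even and sufficiently large, and $N^{1/3}\le\lambda\le N$. Given $x_1,\dots,x_N\in\mathbb R^d$, a randomized polynomial-time algorithm finds, with probability at least $1-1/N$, signs $\sigma_i$ summing to zero and a linear combination $T$ of $\tilde O(N/\lambda+N^2/\lambda^3)$ functions $k(z,\cdot)$ such that*

$$\sup_{q\in\mathbb R^d}\Big|\sum_i\sigma_ik(x_i,q)-T(q)\Big|=\tilde O(\sqrt\lambda).$$

The correction $T$ is built from first and second derivatives of the kernel at randomly chosen landmarks, with coefficients given by ridge regression. Each derivative is realized by at most three nearby criticisms, whose weights may be polynomially large.

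## 4 Related Work

Uniform approximation by subsets is the kernel density coreset problem. Phillips and Tai (2020) give coresets of size $O(\varepsilon^{-1}\sqrt{d\log(1/\varepsilon)})$ and a lower bound $\Omega(\min\{\sqrt d/\varepsilon,\varepsilon^{-2}\})$ for unweighted subsets. Bozzai and Rothvoss (2023) improve the logarithmic factor in several cases. Our hard instances build on the clusters of simplices used by Phillips and Tai. The new steps handle arbitrary weights, synthetic points and a budget of negative terms. The $\sqrt{\log n}$ upper bound in Theorem 4 is their discrepancy argument applied to finitely many queries; see also Dwivedi and Mackey (2024).

Step 1 of Algorithm 1 is a form of kernel herding (Chen et al., 2010). Step 2 uses the energy decrement familiar from weak regularity (Frieze and Kannan, 1999). Closely related bounds are known for greedy kernel interpolation and quadrature (Wenzel et al., 2023; Karvonen and Santin, 2026), and we claim no new technique for Theorem 1. Gurumoorthy et al. (2019) extend `MMD-critic` to nonnegative weights. Theorem 2 applies to all such summaries.

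Lemma 6 combines the Gram–Schmidt walk (Bansal et al., 2018), uniformly sampled landmarks (Bach, 2013), region growing (Awerbuch, 1985), and Taylor corrections in the spirit of the fast Gauss transform (Greengard and Strain, 1991). Its chaining metric is the one used by Guédon and Rudelson (2007). The new ingredient is a correction that makes the increments in this metric small.

## 5 Results

Solving the preceding bounds for the size of the summary gives the following comparison.

**Corollary 7.** *For small $\varepsilon$, the worst-case number of examples needed for error $\varepsilon$, in unrestricted dimension, is as follows.*

| Setting | Prototypes alone | With criticisms |
|---|---|---|
| Histograms, synthetic weighted prototypes allowed | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-1})$ |
| Radial kernel on $\mathbb R^d$, prototypes from the data | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-1})$ |
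| The same, Gaussian kernel, polynomial time | $\Theta(\varepsilon^{-2})$ | $\tilde O(\varepsilon^{-6/5})$ |
| Radial kernel, within a dataset of size $n\ge\varepsilon^{-4}$ | $\Theta(\min\{\varepsilon^{-2},\varepsilon^{-1}\sqrt{\log n}\})$ | $\Theta(\varepsilon^{-1})$ |

Criticism saves at most a factor of order $\sqrt{\log n}$ in worst-case size when a summary is consulted only at observed points. It gives a quadratic saving when the summary must also be right at new points.

## 6 Conclusion

We have determined, up to constants, the worst-case trade-off between prototypes and criticisms, and shown that negative examples can be indispensable. The computational picture is incomplete. Theorem 5 reaches exponent $5/6$ rather than the optimal $1$, and covers only the Gaussian kernel. Our results also concern only the fidelity of a summary. Whether people can make use of its signs and weights is an empirical question.

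## Tools Used in the Proofs

We write $\|\cdot\|_{\psi_2}$ for the subgaussian norm, and $C$ for constants that may change from line to line.

**Fact A** (Bansal et al., 2018). Given vectors $v_i$ with $|v_i|\le1$, one can sample in polynomial time mean-zero signs $\sigma_i$ such that $\|\langle h,\sum_i\sigma_iv_i\rangle\|_{\psi_2}\le C|h|$ for every $h$.

**Fact B** (matrix Bernstein; Tropp, 2015). Let $A_i$ be independent, centered, symmetric $D\times D$ matrices with $\|A_i\|\le\eta$ and $\|\sum_i\mathbb EA_i^2\|\le\eta$. Then $\|\sum_iA_i\|\le1/2$ except with probability $2De^{-1/(10\eta)}$.

**Fact C** (Dudley; Vershynin, 2018, Theorem 8.1.6). Give the index set of a continuous process $(Z_u)$ the pseudometric $\|Z_u-Z_{u'}\|_{\psi_2}$, with covering numbers $\mathcal N(\eta)$ and diameter $D$. With probability at least $1-2e^{-t^2}$,

$$\sup_{u,u'}|Z_u-Z_{u'}|\le C\Big(\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta+tD\Big).$$

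**Fact D** (dual Sudakov; Pajor and Tomczak-Jaegermann, 1986). In a seminorm $\|\cdot\|_*$, the Euclidean unit ball has $\log\mathcal N(\eta)\le C(\mathbb E\|g\|_*/\eta)^2$, where $g$ is standard Gaussian.

## Proof of Theorem 1

Let $\mu=\frac1n\sum_ik(x_i,\cdot)$, and let $h_j=\sum_{l\le j}(k(z_l,\cdot)-\mu)$ for the prototypes $z_l$. The average of $|h_j+k(x,\cdot)-\mu|^2$ over the data is at most $|h_j|^2+1$, and the greedy choice does at least as well. Thus $|h_m|^2\le m$, and $|f|^2\le1/m=(c+1)\alpha^2$ after step 1.

A criticism at $y$ lowers $|f|^2$ by $2\alpha|f(y)|-\alpha^2k(y,y)>\alpha^2$. After $c$ criticisms we would have $|f|\le\alpha$, so the loop has stopped by then. ∎

## Proof of Theorem 2

Let $\tau\le1/4$ be a small absolute constant. The constants $C$ below do not depend on $\tau$. Put

$$r=\lceil3(c+1)/\tau\rceil,\qquad s=\lceil3M/(r\tau^2)\rceil,\qquad N=\lceil s/\tau^4\rceil.$$

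The data are $(g_a+e_{a,i})/\sqrt2$ for $a\le r$ and $i\le N$, where the $g_a$ and $e_{a,i}$ are distinct coordinate vectors. Suppose a summary $Q$ has error $\varepsilon\le\tau^2/(r\sqrt s)$. Since $r\sqrt s=O(\sqrt{M(c+1)})$, it suffices to derive a contradiction.

Take a finitely supported $v\ge0$ with $|v|\le1$. Complete it to a unit query using a coordinate on which the data and the summary vanish. Since $k(x,q)=e^{x\cdot q-1}$ on $\mathcal S$,

$$|P(e^{v\cdot x})-Q(e^{v\cdot x})|\le e\varepsilon.\tag{1}$$

**A test that vanishes on the negative points.** Project the negatively weighted points onto $\operatorname{span}\{g_a\}$, and let $\Pi$ be the orthogonal projection onto the span of the results. Put $u_a=g_a-\Pi g_a$. Then $\sum_a|\Pi g_a|^2\le c$, and $\sum_a(u_a\cdot x)^2\le1$ for every unit $x$.

Call a point $z$ of the summary *heavy* for $a$ if $|u_a\cdot z|\ge\tau$. Each point is heavy for at most $\tau^{-2}$ indices. By Markov's inequality, some $a$ has $|\Pi g_a|^2\le\tau$ and at most $s$ heavy points. Fix this $a$ and write $u=u_a$. Then

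$$u\cdot g_a\ge1-\tau,\qquad\sum_{b\ne a}(u\cdot g_b)^2\le\tau.\tag{2}$$

Let $u_\pm$ be the positive and negative parts of $u$, and put $\zeta(x)=e^{u_+\cdot x/8}-e^{u_-\cdot x/8}$. On $\mathcal S$ we have $|u\cdot x|/8\le|\zeta(x)|\le|u\cdot x|$. In particular $\zeta$ vanishes at every negatively weighted point, so $\omega_j=w_j\zeta(z_j)^4\ge0$ for all $j$. By (1), $P$ and $Q$ differ by at most $C\varepsilon$ on $\zeta^2$, and on $\zeta^4e^{v\cdot x}$ whenever $v\ge0$ and $|v|\le1/2$.

**The heavy points have mass away from $g_a$.** As $P(\zeta^2)\le1/r$, the points that are not heavy have total $\omega$-weight at most $\tau^2Q(\zeta^2)\le C\tau^2/r$.

Write $t=x\cdot g_a$ and $x'=x-tg_a$. On $\mathcal S$,

$$0\le e^{1/2}-e^{t/2}\le1-t\le|x'|.$$

By (2), cluster $a$ contributes at least $1/(Cr)$ to $P(\zeta^4(e^{1/2}-e^{t/2}))$. Transferring this to $Q$ gives

$$\sum_{j\text{ heavy}}\omega_j|z_j'|\ge\frac1{Cr}-\frac{C\tau^2}r.\tag{3}$$

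**This mass cannot cancel.** Let $B=\sum_{j\text{ heavy}}\omega_jz_j'$ and $B_P=P(\zeta^4x')$. For $y\in[0,1]$ we have $y/2\le e^{y/2}-1\le y$. Hence every finitely supported unit $v\ge0$ with $v\cdot g_a=0$ satisfies

$$v\cdot B\le2Q\big(\zeta^4(e^{v\cdot x/2}-1)\big)\le2v\cdot B_P+C\varepsilon.$$

Therefore $|(B-2B_P)_+|\le C\varepsilon$. By (2), the $g$-coordinates of $B_P$ have $\ell_1$ norm at most $\tau^2/r$. Its $e$-coordinates have Euclidean norm at most $1/(r\sqrt N)$. So $B\le B_1+B_2$ entrywise, with $B_1,B_2\ge0$ and

$$\|B_1\|_1\le C\tau^2/r,\qquad|B_2|\le C\tau^2/(r\sqrt s).$$

Split $\omega_jz_j'=y_j+\tilde y_j$, where $y_j$ keeps the coordinates on which $B_1\ge B_2$. All these vectors are nonnegative. Summing over the at most $s$ heavy points,

$$\sum_j|y_j|\le2\|B_1\|_1,\qquad\sum_j|\tilde y_j|\le\sqrt s\Big(\sum_j|\tilde y_j|^2\Big)^{1/2}\le\sqrt s\,\Big|\sum_j\tilde y_j\Big|\le2\sqrt s\,|B_2|.$$

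The left side of (3) is thus at most $C\tau^2/r$, a contradiction for small $\tau$. ∎

## Proof of Theorem 3

Put $r=4(c+1)$ and $s=\lceil2m/r\rceil$. The data are $g_a+e_{a,i}$ for $a\le r$ and $i\le2s$, with all $g_a,e_{a,i}$ orthonormal, in dimension $r+2rs+c+1$. Let $w_{a,i}$ be the weights of the $m$ data points in the summary, and define

$$\xi_a=\sum_i\Big(\frac1{2rs}-w_{a,i}\Big)e_{a,i}.$$

At least $r/2$ clusters contain at most $s$ of these points. For each such cluster, $|\xi_a|\ge1/(2r\sqrt s)$.

Project the $c$ arbitrary points onto $\operatorname{span}\{e_{a,i}\}$, and let $\Pi$ project onto the span of the results. The $\xi_a$ are orthogonal and $\Pi$ has rank at most $c$, so one of these $r/2$ clusters has $|\Pi\xi_a|^2\le|\xi_a|^2/2$. Fix it, and for $\theta\in(0,1)$ put $u=\theta(\xi_a-\Pi\xi_a)/|\xi_a|$. Then $u$ is orthogonal to the arbitrary points, $|u|\le\theta$, and $u\cdot\xi_a\ge\theta|\xi_a|/2$.

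Choose a unit vector $z$ orthogonal to all $g_b$, all $e_{b,i}$ and the arbitrary points. For $v\perp z$ with $|v|\le2$, put $F(v)=f(v+\sqrt{4-|v|^2}\,z)$. A point $x\perp z$ enters $F(v)$ through $\kappa(4+|x|^2-2x\cdot v)$.

In the following difference, the arbitrary points cancel because they are orthogonal to $u$. The other clusters cancel because they are orthogonal to $g_a$. Thus

$$F(g_a+u)-F(g_a)-F(u)+F(0)=\sum_i(\xi_a\cdot e_{a,i})\,h(u\cdot e_{a,i}),$$

where $h(t)=\kappa(4-2t)-\kappa(4)-\kappa(6-2t)+\kappa(6)$. Strict convexity gives $h'(0)>0$, and $|h(t)-h'(0)t|\le Ct^2$ on $[-1,1]$. If the error is $\varepsilon$, then

$$4\varepsilon\ge\big(h'(0)\theta/2-C\theta^2\big)|\xi_a|.$$

Choosing $\theta$ small gives $\varepsilon=\Omega(1/(r\sqrt s))=\Omega(1/\sqrt{m(c+1)})$. ∎

## Proof of Theorem 4

**Upper bound.** Theorem 1 gives one term of the minimum. For the other, use step 1 of Algorithm 1 to get $N=m2^j\ge m^2$ prototypes $z_i$, with error at most $1/m$.

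Apply Fact A to $(1,k(z_i,\cdot))/\sqrt2$. A union bound yields signs for which $|\sum_i\sigma_i|$ and every $|\sum_i\sigma_ik(z_i,y)|$, $y\in\mathsf X$, are $O(\sqrt{\log n})$. Change $O(\sqrt{\log n})$ signs to make their sum zero, and keep the positive half. The error grows by $O(\sqrt{\log n}/N)$. Repeating until $m$ points remain gives total error $O(\sqrt{\log n}/m)$.

**Lower bound.** Let $s\ge1$ be the largest integer with $4^s\le n^{1/4}$ and $s\le2m/(c+1)$. Put $r=2\lceil2m/s\rceil\ge2(c+1)$. Take $r$ mutually orthogonal clusters. Each has orthonormal vectors $g,g',e_0,\dots,e_{2s}$ and contains:

- the *common* points $g+e_i$, $1\le i\le2s$, each repeated $\lceil n/(4rs)\rceil$ times;
- the *rare* points $g'+e_0$ and $y_A=g'+s^{-1/2}\sum_{i\in A}e_i$, for all $s$-subsets $A$ of $\{1,\dots,2s\}$, once each.

This uses at most $n/2+16m+8n^{3/4}$ points. Fill the dataset with *spare* points of norm $\sqrt2$, orthogonal to one another and to all clusters. For large $m$ there are more than $2m$ of them, so some spare point $o$ is unused by the summary.

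At least $r/2$ clusters carry no negative weight, and one of these contains at most $s$ points of the summary. Fix it. Let $\alpha,\beta\ge0$ be the total weights on its common and rare points. Let $A$ be an $s$-subset containing the indices of the common points used.

Put $\chi(t)=\kappa(4-2t)-\kappa(4)$. On $[0,2]$ it is increasing, at most $1$, and at least $\chi'(0)t$, with $\chi'(0)>0$. For $y$ in our cluster, all points outside the cluster other than $o$ cancel in $f(y)-f(o)$. If the error is $\varepsilon$, then, with sums over our cluster,

$$\Big|\sum_{x\text{ common}}P(x)\chi(x\cdot y)-\sum_xw_x\chi(x\cdot y)\Big|\le\varepsilon':=2\varepsilon+\frac{4^s+2}n.$$

We make three choices of $y$.

- Taking $y=g'+e_0$ gives $\beta\chi(1)\le\varepsilon'$.
- The first sum is the same at $y_A$ and $y_{A^c}$. Comparing them gives $\alpha\chi(s^{-1/2})-\beta\le2\varepsilon'$.
- Taking $y=g+e_i$ with $i\in A^c$ gives $\chi(1)/(2r)\le\alpha\chi(1)+\beta+\varepsilon'$.

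The first two give $\beta\le C\varepsilon'$ and $\alpha\le C\sqrt s\,\varepsilon'$. The third then gives $\varepsilon'=\Omega(1/(r\sqrt s))=\Omega(\sqrt s/m)$. Finally, $(4^s+2)/n\le3m^{-3/2}$ and $s=\Theta(\min\{\log n,m/(c+1)\})$. ∎

## Proof of Lemma 6

Write $A\lesssim B$ for $A\le C(\log N)^CB$. For a family of vectors $v=(v_i)$, put

$$[v]^2=\Big\|\sum_iv_i\otimes v_i\Big\|=\sup_{|h|=1}\sum_i\langle v_i,h\rangle^2.$$

Then $|\sum_i\alpha_iv_i|\le[v]\,|\alpha|$. The notation $[v]_J$ restricts the family to $J$.

**Sampling.** Consider at most $N$ vectors with $|v_i|\lesssim1$. Let $J$ contain each index independently with probability $\theta$. Put $S=\sum_iv_i\otimes v_i$, $S_J=\sum_{j\in J}v_j\otimes v_j$ and $\Pi_J=S_J(S_J+I)^{-1}$.

Apply Fact B, in the span of the $v_i$, to $(\theta S+\ell I)^{-1/2}(S_J-\theta S)(\theta S+\ell I)^{-1/2}$ with a sufficiently large $\ell\lesssim1$. With probability at least $1-N^{-5}$ we get $\pm(S_J-\theta S)\preceq(\theta S+\ell I)/2$. Since $I-\Pi_J=(S_J+I)^{-1}$, this implies

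$$[v]_J^2\lesssim\theta[v]^2+1,\qquad[(I-\Pi_J)v]^2\lesssim1/\theta.\tag{4}$$

The case $v_i=1$ bounds $|J|$. We condition on (4) holding each time it is used.

**Clustering.** Let $\rho=C_0\sqrt{\log N}$, with $C_0$ a large constant. We cluster the points in rounds. Within a round, pick an available point, and let $n_j$ count the available points within distance $2j\rho$ of it. Some $j\le\log_2N$ has $n_{j+1}\le2n_j$. Make the inner $n_j$ points a cluster, and postpone the other $n_{j+1}-n_j$ to the next round. Continue until no point is available.

Each round clusters at least half of its points, so there are $O(\log N)$ rounds. Clusters have radius $\lesssim1$, and clusters from the same round are more than $2\rho$ apart. Any query is therefore within $\rho$ of only $O(\log N)$ clusters.

For a cluster of size $n'$ we will find, with probability at least $1-N^{-2}$, signs and a correction $T$. Its residual $R=\sum_i\sigma_ik(x_i,\cdot)-T$ will satisfy

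$$\Big|\sum_i\sigma_i\Big|\lesssim1,\qquad\sup_q|R(q)|\lesssim\sqrt\lambda,\qquad|R(q)|\le\frac1N\ \text{ if }\min_i|q-x_i|\ge\rho.\tag{5}$$

Moreover, $T$ will be uniformly within $1/N$ of a combination of $\lesssim n'/\lambda+n'^2/\lambda^3$ kernel functions.

This suffices. The residuals add up to $\lesssim\sqrt\lambda$ at every query, and the numbers of terms add up as claimed. Negating both $\sigma$ and $T$ in a cluster preserves (5), so we can keep the overall sum of signs $\lesssim1$ in absolute value. Changing $\lesssim1$ signs then makes it zero, at cost $\lesssim1$.

Write $\phi_i=k(x_i,\cdot)$. If $n'\le\lambda$, take $T=0$ and apply Fact A to $(1,\phi_i)/\sqrt2$. With the required probability, $\sum_i\sigma_i$ and every coordinate of $\sum_i\sigma_i\phi_i$ in an orthonormal basis of $\operatorname{span}\{\phi_i\}$ are $\lesssim1$ in absolute value. This gives (5). From now on assume $n'>\lambda$, and translate so that $|x_i|\lesssim1$.

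**Principal components and landmarks.** Let $V\subseteq V'$ be spanned by the top $\lceil\lambda\rceil$ and the top $\lceil\max\{\lambda,n'/\lambda\}\rceil$ eigenvectors of $\sum_ix_ix_i^\top$, taking all of $\mathbb R^d$ if there are fewer. Let $b_i$ and $y_i$ be the components of $x_i$ orthogonal to $V$ and $V'$. The trace is $\lesssim n'\le\lambda^3$, so

$$[b]^2\lesssim\lambda^2,\qquad[y]^2\lesssim\lambda.\tag{6}$$

Put $W_i=b_ib_i^\top-y_iy_i^\top=(b_i-y_i)b_i^\top+y_i(b_i-y_i)^\top$. Since $b_i-y_i\in V'\cap V^\perp$, every linear combination of the $W_i$ has rank $O(n'/\lambda)$.

Sample a set $L$ at rate $\lambda^{-2}$, form $\Pi_L$ from the family $\phi$, and put $\bar\phi_i=\Pi_L\phi_i$. Each $\bar\phi_i$ has norm at most $1$. It is a combination of the $\phi_l$, $l\in L$, with coefficients in $[-1,1]$. By (4), $[\phi-\bar\phi]^2\lesssim\lambda^2$ and $|L|\lesssim n'/\lambda^2+1$.

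Next put $\psi_i=(\phi_i,\ \bar\phi_i\otimes b_i)$. Independently sample $J$ at rate $1/\lambda$, and form $S_J$ and $\Pi_J$ from the family $\psi$. Put $g_j=(S_J+I)^{-1}\psi_j$ for $j\in J$, so that $[g]_J\le1$. By (4) and (6), $|J|\lesssim n'/\lambda$ and

$$[(I-\Pi_J)\psi]^2\lesssim\lambda,\qquad[b]_J^2\lesssim\lambda,\qquad[\phi-\bar\phi]_J^2\lesssim\lambda.\tag{7}$$

**Signs and correction.** With $L$ and $J$ fixed, apply Fact A to the vectors

$$(e_i,\ 1,\ \phi_i,\ \bar\phi_i\otimes W_i,\ \psi_i\otimes b_i),$$

divided by a common factor $\lesssim1$. Here the $e_i$ are orthonormal. For each of the five blocks $v_i$ we obtain

$$\Big\|\Big\langle h,\sum_i\sigma_iv_i\Big\rangle\Big\|_{\psi_2}\lesssim|h|.\tag{8}$$

The second block gives the first claim in (5).

For $j\in J$ let $\delta_j=\sum_i\sigma_i\langle g_j,\psi_i\rangle b_i$. For every $h$,

$$\sum_{j\in J}\langle\psi_j,h\rangle\,\delta_j=\sum_i\sigma_i\langle\psi_i,\Pi_Jh\rangle\,b_i.\tag{9}$$

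Write a query as $q=p+u$, with $p\in V$ and $u\perp V$, and put $\omega=e^{-|u|^2/2}$. Then $k(x_i,q)=\omega\,\phi_i(p)e^{u\cdot b_i}$. Define

$$F_i=\phi_i(p)e^{u\cdot b_i}-\bar\phi_i(p)\,(u\cdot b_i),\qquad F_i'=\phi_i(p)e^{u\cdot b_i}-\bar\phi_i(p),$$

$$G(p,u)=\sum_i\sigma_i\Big(\phi_i(p)e^{u\cdot b_i}-\tfrac12\bar\phi_i(p)\,u^\top W_iu\Big)-\sum_{j\in J}F_j\,(\delta_j\cdot u).$$

We take $R(q)=\omega G(p,u)$, which defines $T$.

**Size of the correction.** Let $a_l=x_l-b_l$, so that $\omega\phi_l(p)=e^{-|b_l|^2/2}k(a_l,q)$. Expanding the $\bar\phi_i$ gives

$$T(q)=\sum_{j\in J}k(x_j,q)\,(\delta_j\cdot q)+\sum_{l\in L}e^{-|b_l|^2/2}k(a_l,q)\,q^\top M_lq.\tag{10}$$

Each $M_l$ is a combination of the $W_i$ and of the matrices $b_j\delta_j^\top+\delta_jb_j^\top$, $j\in J$. It therefore has rank $\lesssim n'/\lambda$. All $|\delta_j|$ and $\|M_l\|$ are at most $N^C$.

Diagonalizing the $M_l$ writes $T$ as a combination of $\lesssim(n'/\lambda^2+1)\,n'/\lambda$ functions $k(z,q)(e\cdot q)^r$, with $|e|=1$, $|z|\lesssim1$ and $r\in\{1,2\}$. Such a function is the $r$-th derivative at $t=0$ of $e^{te\cdot z+t^2/2}k(z+te,q)$. Three-point differences with polynomially small step therefore approximate $T$ within $1/N$, uniformly in $q$.

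Formula (10) also shows that $R$ is $N^C$-Lipschitz. Since $|x_l-q|^2\le2|a_l-q|^2+2|b_l|^2$, it further gives

$$|R(q)|\le N^C(1+|q|^2)\max_ik(x_i,q)^{1/2}.$$

The exponent $C$ does not depend on $C_0$ once $N$ is large. Choosing $C_0$ large proves the last claim in (5). It remains to bound $R(q)$ for $|q|\lesssim1$.

**Values and increments.** Put $h=(k(q,\cdot),\ -\omega\,k(p,\cdot)\otimes u)$. Then $|h|^2\le2$ and $\omega F_i=\langle\psi_i,h\rangle$. By (9),

$$\omega G=\Big\langle k(q,\cdot),\sum_i\sigma_i\phi_i\Big\rangle-\frac\omega2\Big\langle k(p,\cdot)\otimes uu^\top,\sum_i\sigma_i\bar\phi_i\otimes W_i\Big\rangle-\Big\langle\Pi_Jh\otimes u,\sum_i\sigma_i\psi_i\otimes b_i\Big\rangle.$$

Hence (8) gives

$$\|\omega G(p,u)\|_{\psi_2}\lesssim1.\tag{11}$$

For $\Delta\perp V$ define $\|\Delta\|_*=\max_i\max\{|\Delta\cdot b_i|,|\Delta\cdot y_i|\}$. Differentiating $G$ in $u$ along $\Delta$ and using (9),

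$$\begin{aligned}\omega\,\partial_\Delta G={}&\sum_i\sigma_i\,(\Delta\cdot b_i)\,\langle(I-\Pi_J)\psi_i,h\rangle\\&+\sum_i\sigma_i\,(\Delta\cdot y_i)\,\omega\bar\phi_i(p)\,(u\cdot y_i)\\&-\Big\langle\Big(\sum_{j\in J}\omega F_j'\,(\Delta\cdot b_j)\,g_j\Big)\otimes u,\ \sum_i\sigma_i\psi_i\otimes b_i\Big\rangle.\end{aligned}$$

In the first two lines, the coefficient vector of $\sigma$ has norm $\lesssim\sqrt\lambda\,\|\Delta\|_*$, by (7) and (6) respectively. The first block of (8) applies to both.

For the third line, note that $\omega\phi_j(p)e^{tu\cdot b_j}$ is at most $1$ at $t=0$ and $t=1$, and hence on $[0,1]$. Therefore

$$|\omega F_j'|\le|u\cdot b_j|+|(\phi_j-\bar\phi_j)(p)|.$$

By (7), $\sum_{j\in J}(\omega F_j')^2\lesssim\lambda$. Since $[g]_J\le1$, the left argument of the inner product has norm $\lesssim\sqrt\lambda\,\|\Delta\|_*$, and the last block of (8) applies. Altogether,

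$$\|\omega\,\partial_\Delta G(p,u)\|_{\psi_2}\lesssim\sqrt\lambda\,\|\Delta\|_*.\tag{12}$$

**Chaining.** Fix $p$ and a radius $r$, with $|p|,r\lesssim1$. Consider $Z_u=e^{-r^2/2}G(p,u)$ on the ball $\{u\perp V:|u|\le r\}$. There $e^{-r^2/2}\le\omega$. So (11), and (12) integrated along segments, give

$$\|Z_u\|_{\psi_2}\lesssim1,\qquad\|Z_u-Z_{u'}\|_{\psi_2}\lesssim\sqrt\lambda\,\|u-u'\|_*.$$

The seminorm is a maximum of at most $2N$ linear forms of norm $\lesssim1$. In it, the ball has diameter $\lesssim1$. Its covering numbers satisfy $\log\mathcal N(\eta)\lesssim\eta^{-2}$ by Fact D, and $\log\mathcal N(\eta)\lesssim N\log(2+1/\eta)$ by a volume bound in the span of the forms. Using the first bound for $\eta\ge1/N$ and the second for smaller $\eta$, the entropy integral is $\lesssim1$. Fact C yields

$$\sup_u|Z_u|\lesssim\sqrt\lambda+t$$

except with probability $4e^{-t^2}$.

Since $\dim V\le\lceil\lambda\rceil$, the pairs $(p,r)$ have a net of mesh $N^{-C}$ and size $N^{O(\lambda)}$. Take a union bound over it, with $t^2$ a large multiple of $\lambda\log N$. This gives $|R(p+u)|\lesssim\sqrt\lambda$ whenever $(p,|u|)$ is in the net. The Lipschitz bound extends the estimate to all $|q|\lesssim1$, proving (5).

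Every step uses only linear algebra on the data and on Gram matrices of size at most $N$, so the running time is polynomial. ∎

## Proof of Theorem 5

Put $c'=c/(C\log^Cm)$, with $C$ large. If $c'<1$, or if $m$ is bounded, step 1 of Algorithm 1 already gives the claim.

Otherwise use that step to select $N_0=m2^j\in[m^2,2m^2)$ prototypes, with error at most $1/m$. For $N=N_0,N_0/2,\dots,2m$, apply Lemma 6 to the current prototypes with

$$\lambda=\max\{N/c',\ (N^2/c')^{1/3}\}\in[N^{1/3},N].$$

Keep the points with $\sigma_i=1$ and add the terms of $-T/N$ as criticisms. Since

$$\frac1N\sum_ik(x_i,\cdot)=\frac2N\sum_{\sigma_i=1}k(x_i,\cdot)-\frac1N\sum_i\sigma_ik(x_i,\cdot),$$

the error grows by

$$\tilde O(\sqrt\lambda/N)=\tilde O\big((Nc')^{-1/2}+N^{-2/3}c'^{-1/6}\big).$$

These increments sum to the stated bound. Each of the $O(\log m)$ steps adds $\tilde O(c')$ criticisms, so there are at most $c$ in total when $C$ is large. The failure probabilities sum to at most $\sum_N1/N\le1/m$. ∎
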